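\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newproof{proof}{Proof}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\begin{frontmatter}
\title{A Cell-Probe Threshold for the Update Time of\\ Dynamic Interval Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gavruskin, Khoussainov, Kokho and Liu maintain the greedy schedule of $n$ intervals, none containing another, in $O(\log n)$ amortised time per update and per membership query. We prove that, in the cell-probe model with $\Theta(\log n)$-bit cells, update time $o(\log n/\log\log n)$ forces query time $n^{1-o(1)}$. More precisely, query time $t_q$ requires amortised update time $\Omega(\log(n/t_q)/\log\log n)$. The bound allows randomisation with bounded error, and it holds for intervals of equal length with endpoints in $\{0,\dots,n\}$, no four of which pairwise overlap. On this class it is tight for all $\log n\le t_q\le n$. If no three of the intervals pairwise overlap, then constant update time and query time $O(n^{\varepsilon})$ are possible.
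\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider a booking system for one machine. Requests with fixed starting and finishing times are made and cancelled all day, and now and then a customer asks whether her request is on the current schedule. The system can reorganise its data after every change. It can also merely record the changes, and work out the schedule when somebody asks. One would like a policy in between, under which a change costs almost nothing and a question costs much less than a recomputation.

\smallskip

This is the {\em dynamic interval scheduling problem}, as formulated by Gavruskin, Khoussainov, Kokho and Liu~\cite{gkkl}. A set of intervals undergoes insertions and removals. A query asks whether a given interval belongs to the {\em greedy optimal set}, which is obtained by repeatedly choosing the earliest finishing interval that does not overlap those already chosen.

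\smallskip

The algorithms of~\cite{gkkl} answer queries in $O(\log n)$ amortised time, and they differ in the cost of updates. The compatibility forest takes $O(d\log^2 n)$ amortised time per update, where $d$ is the largest number of pairwise overlapping intervals. The linearised tree takes $O(\log n)$ amortised time on {\em monotonic} sets, in which no interval contains another. That paper compares both structures experimentally with a naive algorithm, which recomputes the schedule at every query. We ask how much further the update time can be reduced before queries become nearly as slow as in the naive algorithm.

\subsection{Related work.}

Gawrychowski and Pokorski~\cite{gp} maintain the size of an optimal set of arbitrary intervals in $\tilde O(n^{1/3})$ amortised time, and in polylogarithmic time if there are only insertions or only removals. They also prove a conditional lower bound for weighted intervals. Approximate schedules are maintained in~\cite{bcik,cmr,hnw}.

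Write $t_u$ and $t_q$ for the update and query times. Fredman and Saks~\cite{fs} proved that prefix sums modulo~2 require $t_q=\Omega(\log n/\log(t_u\log n))$. A chain of overlapping intervals encodes parities, so this is the natural bound to transfer to scheduling. However, at query time $O(\log n)$ it is consistent with constant update time. Prefix sums themselves admit constant update time with query time $O(n^\varepsilon)$.

P\u{a}tra\c{s}cu and Thorup~\cite{pt} found the first problems, incremental and fully dynamic connectivity, in which slightly faster updates force query time $n^{1-o(1)}$. Further thresholds were proved by Clifford, Gr{\o}nlund and Larsen~\cite{cgl} and by Yu~\cite{yu}. The papers~\cite{pt,yu} are the closest to ours. From~\cite{pt} we take the idea of checking many claimed values by means of many updates and few queries. Our intermediate problem is a relative of Yu's batch partial sum problem, whose lower bound is proved over a large field. Both papers spend at least a constant number of bits per probe on finding out when cells were written, and they pay for this by using values from a large alphabet. We cannot do the same: when $d$ is constant, the greedy algorithm carries only a constant number of bits past any point in time.

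Our proof uses several other known ideas. Time scales that grow geometrically come from~\cite{fs}. The verification form of prefix sums and the digit-reversal order appear in~\cite{pd}. Cell sampling is due to Panigrahy, Talwar and Wieder~\cite{ptw}. Larsen~\cite{larsen} applied it to dynamic problems, and Ko~\cite{ko} gives a recent application to Boolean queries. The conditioning in Section~\ref{sec:level} follows direct sum arguments in communication complexity~\cite{bbcr}, and the comparison of true and false claims there follows lower bounds for set disjointness, such as~\cite{unify}.

\subsection{Our results.}

We work in the cell-probe model with cells of $w\ge\log n$ bits. In {\bf Theorem~\ref{thm:main}} we prove that
\[
t_u=\Omega\!\left(\frac{\log (n/t_q)}{\log w}\right).
\]
Both times may be amortised and expected, and each query may err with probability $1/3$. All the intervals have length~4 and endpoints in $\{0,\dots,n\}$, and $d\le3$. With $d\le5$ the bound also holds when there are only insertions, and when there are only removals.

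For $w=\Theta(\log n)$ this says that $t_q\ge n/(\log n)^{O(t_u)}$. Hence the update time of the linearised tree can be improved by a factor of at most $O(\log\log n)$, even if queries are allowed time $n^{0.99}$.

The theorem rests on {\bf Theorem~\ref{thm:rows}}, which concerns $M$ arrays of length $B$ over $\Z_3$. Updating every array and verifying one prefix sum in each costs $\Omega(M\log B/\log w)$ amortised probes, although the verification returns a single bit. Here $B$ is a power of a fixed polynomial in $w$, with exponent between $2$ and $w$. The new step in the proof is to put {\em all} the cells probed by the verification into one random sample of the memory, and to use this sample at every time scale. It is then never necessary to decide when a probed cell was written.

We also show that the result is sharp in two respects, for endpoints in $\{0,\dots,n\}$ and $w=\Theta(\log n)$. {\bf Proposition~\ref{prop:upper}} matches the trade-off for all $\log n\le t_q\le n$ on monotonic sets with $d\le(\log n)^{1/4}$. {\bf Proposition~\ref{prop:two}} gives constant update time and query time $O(n^\varepsilon)$ for intervals of equal length with $d\le2$. So for equal lengths the threshold appears exactly at $d=3$.

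\smallskip

\noindent{\em Organisation of the paper.} Section~\ref{sec:pre} fixes the notation and the model. Section~\ref{sec:rows} proves the lower bound for prefix sums, and Section~\ref{sec:slots} transfers it to intervals. Section~\ref{sec:sharp} contains the two upper bounds.

\section{Preliminaries}\label{sec:pre}

\noindent{\em Intervals.} We follow the terminology of~\cite{gkkl}. An interval $i$ has a starting time $s(i)$ and a finishing time $f(i)>s(i)$. Two intervals are {\em compatible} if one finishes strictly before the other starts, and they {\em overlap} otherwise. The greedy algorithm scans the intervals by finishing time and chooses each one that is compatible with all those chosen before it. The chosen intervals form the {\em greedy optimal set}, which is a largest set of pairwise compatible intervals. The {\em overlap} of a set is the largest number of pairwise overlapping intervals in it. Distinct intervals of equal length always form a monotonic set.

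\medskip

\noindent{\em Entropy.} Logarithms are binary, and $H$ denotes Shannon entropy. We use the chain rule, the fact that conditioning does not increase entropy, and the non-negativity of relative entropy. We also use that the entropy of a random variable is at most the expected length of any prefix-free encoding of it. See~\cite{ct} for these facts.

\subsection{The Cell-Probe Model}

The memory consists of $2^w$ cells of $w$ bits. An operation receives its arguments and adaptively {\em probes} cells, that is, reads them and possibly overwrites them. Only probes are counted, and only the memory persists between operations. A randomised algorithm also has free access to a read-only random string, which is independent of the operations. Lower bounds in this model apply to the word RAM.

\subsection{Problem Setup}

The algorithm maintains a set $I$ of at most $n$ intervals with endpoints in $\{0,\dots,n\}$ under the following operations.
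\begin{itemize}
\item {\em Updates}: $\mathsf{insert}(i)$ adds $i$ to $I$, and $\mathsf{remove}(i)$ takes $i$ out of $I$.
\item {\em Queries}: for $i\in I$, $\mathsf{query}(i)$ tells whether $i$ is in the greedy optimal set.
\end{itemize}
Intervals are specified by their endpoints. For monotonic sets, an array indexed by starting time converts endpoints into pointers in constant time, so it makes no difference if an algorithm expects pointers.

On every fixed sequence of operations, each answer must be correct with probability at least $2/3$. The initial set may be preprocessed for free. We say that the algorithm has {\em update time} $t_u\ge1$ and {\em query time} $t_q\ge1$ if every sequence of $a$ updates and $b$ queries takes at most $(n+a)t_u+b\,t_q$ probes in expectation. The term $nt_u$ makes this definition cover algorithms whose amortised bounds are counted from the empty set.

\section{Row Verification Problem}\label{sec:rows}

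In this section we prove a lower bound for a problem on prefix sums. We first describe the problem and a hard sequence of operations. We then show that a random sample of the memory says little about the positions involved in a fast test. Finally we show that the sample must say a lot about them if the test is correct.

\subsection{Definition of Row Verification}

A table has rows $1,\dots,M$ and columns $0,\dots,B-1$. Its entries lie in $\Z_3$ and are initially zero. Let $\sigma_j(x)\in\Z_3$ be the sum of the entries of row $j$ in columns $0,\dots,x$. There are two operations.
\begin{itemize}
\item $\mathsf{write}(x,a)$ sets column $x$ to the vector $a\in\Z_3^M$.
\item $\mathsf{test}(q,v)$ receives {\em positions} $q\in\{0,\dots,B-1\}^M$ and {\em claims} $v\in\Z_3^M$. It accepts if $\sigma_j(q_j)=v_j$ for every $j$, and rejects otherwise.
\end{itemize}
We are promised that no column is written twice and that no position is tested twice in the same row.

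Throughout the section, $r=4w^6$ and $B=r^L$, where $2\le L\le w$. We fix an algorithm in which each test errs with probability at most $1/100$. Its initial memory may be any function of the random string.

\medskip

\noindent{\em The hard sequence.} There are $B/2$ rounds, numbered from $0$. Round $\tau$ consists of a write followed by a test. The write puts a uniformly random vector into the column whose $L$ digits in base $r$ are those of $\tau$ in reverse order. The test chooses each $q_j$ independently and uniformly among the positions not yet tested in row $j$, and it makes the true claims $v_j=\sigma_j(q_j)$. Let $p_\tau$ be the expected number of probes in round $\tau$.

\medskip

\noindent{\em Levels.} Fix a round $\tau$ with $B/4\le\tau<B/2$. From now on $q$, $v$ and $\sigma_j$ refer to the test of this round. For $0\le\ell<L$, let $R_\ell$ be the set of columns written in the {\em last $r^\ell$ rounds}, namely $\tau-r^\ell+1,\dots,\tau$. Let $N_\ell$ be the expected number of probes in these rounds. For a column $x$, let $\pi_\ell(x)$ be the greatest element of $R_\ell$ that is at most $x$, or $\bot$ if there is none. We apply $\pi_\ell$ to vectors coordinatewise.

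\begin{claim}\label{cl:levels}
For $0\le\ell<L$, at most $2B/r^\ell$ columns share a value of $\pi_\ell$. For $1\le\ell<L$, at most $2r$ elements of $R_\ell$ share a value of $\pi_{\ell-1}$, and $\pi_{\ell-1}(x)=\pi_{\ell-1}(\pi_\ell(x))$, where $\pi_{\ell-1}(\bot)=\bot$.
\end{claim}
\begin{proof}
Divide the columns into $r^\ell$ blocks of level $\ell$ according to their first $\ell$ digits. The last $r^\ell$ rounds have distinct residues modulo $r^\ell$, so $R_\ell$ has exactly one element in each block. Hence the columns with a given value of $\pi_\ell$ lie in at most two blocks of level $\ell$. A block of level $\ell-1$ contains $r$ elements of $R_\ell$. This gives both counts. The identity holds because $R_{\ell-1}\subseteq R_\ell$. \qed
\end{proof}

\subsection{Sampling the Memory}

The {\em history} $X$ consists of the random string, the vectors written in rounds $0,\dots,\tau$, and the positions tested in rounds $0,\dots,\tau-1$. It determines the memory just before the test of round $\tau$. By the {\em contents} of a cell we always mean its contents at that moment.

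Let $S$ be the set of cells probed by the test, so that $\E|S|\le p_\tau$. Let $Z_0$ contain each cell with probability $1/r$, independently of the other cells and of $(X,q)$. Define
\[
Z=Z_0\cup S .
\]
Let $V_0$ be the set $Z_0$ together with the contents of its cells, and let $V$ be the set $Z$ together with the contents of its cells. Note that $V$ does not indicate which cells belong to $S$. Put $\mu(z)=\Pr[Z_0=z]$. For fixed sets $S'\subseteq z$ we have
\begin{equation}\label{eq:plant}
\Pr[Z_0\cup S'=z]=\mu(z)\,r^{|S'|}.
\end{equation}

\begin{lemma}\label{lem:hide}
$H(q\mid X,Z)\ge M(L\log r-1)-p_\tau\log r$.
\end{lemma}
\begin{proof}
Given $X$, the positions $q_j$ are independent, and each is uniform on at least $B/2$ columns. So $H(q\mid X)\ge M(L\log r-1)$. The pair $(X,q)$ determines $S$. By the non-negativity of relative entropy and by~\eqref{eq:plant},
\begin{align*}
H(q\mid X)-H(q\mid X,Z)&=\E\log\frac{\Pr[Z\mid X,q]}{\Pr[Z\mid X]}\\
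&\le\E\log\frac{\Pr[Z\mid X,q]}{\mu(Z)}=\E|S|\cdot\log r .
\end{align*}
The lemma follows. \qed
\end{proof}

Now fix a level $\ell$ with $1\le\ell<L$. Write $X=(F,U)$, where $U$ consists of the vectors written in the last $r^\ell$ rounds and $F$ is the rest of the history. Then $U$ is uniform and independent of $(F,q)$. Put
\[
Y_{j,\rho}=\sigma_j(\rho)\quad\text{for }\rho\in R_\ell,\qquad Y_{j,\bot}=0 .
\]
For fixed $F$, the map from $U$ to the family $Y=(Y_{j,\rho})_{j\le M,\,\rho\in R_\ell}$ is a bijection. So, given $F$, the members of this family are independent and uniform in $\Z_3$.

Put $\rho_j=\pi_\ell(q_j)$. The {\em window} of row $j$ is
\[
W_j=\{\rho\in R_\ell \mid \pi_{\ell-1}(\rho)=\pi_{\ell-1}(q_j)\}.
\]
By Claim~\ref{cl:levels} we have $|W_j|\le2r$ and $\rho_j\in W_j\cup\{\bot\}$. Since $q_j$ is uniform on at least $B/2$ columns, the same claim gives
\begin{equation}\label{eq:window}
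\Pr[\rho\in W_j\mid F]\le 4/r^{\ell-1}\qquad\text{for every }\rho\in R_\ell .
\end{equation}
Let $Y_j^*=(Y_{j,\rho})_{\rho\in W_j}$ and $Y^*=(Y_1^*,\dots,Y_M^*)$. The next lemma bounds what the sample reveals about the sums in the windows. Define
\[
\Delta_\ell=6M+w\,p_\tau+12\,w\,N_\ell/r^\ell .
\]

\begin{lemma}\label{lem:windows}
$H(Y^*\mid F,V,q,v)\ge\sum_j\E|W_j|\cdot\log3-\Delta_\ell$.
\end{lemma}
\begin{proof}
We first treat $V_0$ in place of $V$. Order the pairs $k=(j,\rho)$ with $\rho\in R_\ell$ arbitrarily. For a value $\hat F$ of $F$, put
\[
\gamma_k(\hat F)=\log3-H(Y_k\mid F=\hat F,\;V_0,\;(Y_{k'})_{k'<k})\ \ge0 .
\]
By the chain rule, $\E\sum_k\gamma_k(F)=H(Y\mid F)-H(Y\mid F,V_0)$. Since $Z_0$ is independent of $X$, this is at most $H(V_0\mid F,Z_0)$.

The memory at the end of round $\tau-r^\ell$ is determined by $F$. Given $F$ and $Z_0$, we can therefore encode $V_0$ by listing the addresses and contents of those cells of $Z_0$ that have changed since then. The expected number of such cells is at most $N_\ell/r$. A prefix-free list needs $2w+1\le3w$ bits per cell and one final bit. Hence
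\[
\E\sum_k\gamma_k(F)\le 3wN_\ell/r+1 .
\]

Given $F$, the vector $q$ is independent of $(Y,V_0)$. Fix $F$ and $q$, and apply the chain rule to the variables in the windows. The variable $Y_k$ contributes at least $\log3-\gamma_k(F)$, because it is conditioned on only some of the earlier variables. Averaging and using~\eqref{eq:window}, we obtain
\[
H(Y^*\mid F,V_0,q)\ge\sum_j\E|W_j|\cdot\log3-\frac4{r^{\ell-1}}\Bigl(\frac{3wN_\ell}{r}+1\Bigr).
\]

Conditioning further on $v$ lowers this entropy by at most $M\log3\le2M$. Next we condition on the contents of the cells of $S$, listed in the order of their first probes. Given $F$, $q$ and $v$, this list is a prefix-free string of $w|S|$ bits: by running the test we recover each address and see where the list ends. So the entropy drops by at most $wp_\tau$ more. The variables now conditioned on determine $V$. The total loss is at most $12wN_\ell/r^\ell+4+2M+wp_\tau\le\Delta_\ell$. \qed
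\end{proof}

\subsection{The Contribution of One Level}\label{sec:level}

We keep $\ell$ fixed. The idea is that a correct test can accept only if the sample nearly determines the sums being tested. By Lemma~\ref{lem:windows} it nearly determines only a few sums in a window. So the sample reveals much about where in the window the tested position lies.

The difference $\sigma_j(q_j)-Y_{j,\rho_j}$ is a sum of entries in columns outside $R_\ell$. It is therefore a function $g_j(F,q_j)$ of $F$ and $q_j$. Put
\[
y_j=v_j-g_j(F,q_j).
\]
The claim $v_j$ is true if and only if $y_j=Y_{j,\rho_j}$. Fix a row $j$ and define
\[
C_j=\bigl(F,\ V,\ \pi_{\ell-1}(q),\ (\rho_k,y_k)_{k<j},\ (Y^*_k)_{k>j}\bigr).
\]

We compare two experiments. The {\em true experiment} is the one described so far. The {\em false experiment} differs only in the test of round $\tau$, where an independent uniform element of $\{1,2\}$ is added to $v_j$. The variables $S$, $Z$, $V$, $y_j$ and $C_j$ are then defined from this modified test. Probabilities and entropies refer to the true experiment unless we say otherwise.

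Let $c$ be a value that $C_j$ takes in either experiment. It fixes $F$, so the memory and the family $Y$ become functions of the value $u$ of $U$. Let $\cU_c$ be the set of all $u$ such that
\begin{itemize}
\item the cells listed in $c$ have the contents listed in $c$;
\item $Y_{k,\rho_k}=y_k$ for every $k<j$, where $\rho_k$ and $y_k$ are taken from $c$;
\item for every $k>j$, the sums in the window of row $k$ are those listed in $c$.
\end{itemize}
The windows are determined by $c$, so $\cU_c$ depends on $c$ alone.

\begin{lemma}\label{lem:product}
Let $c$ be as above, let $\hat q$ be a vector of positions, let $\rho=\pi_\ell(\hat q_j)$, and let $y\in\Z_3$. There is a number $\kappa=\kappa(c,\hat q,y)\ge0$ such that, for every $u$, the event $\{C_j=c,\ q=\hat q,\ y_j=y,\ U=u\}$ has probability
\begin{itemize}
\item $\kappa/|\cU_c|$ in the true experiment, if $u\in\cU_c$ and $Y_{j,\rho}(u)=y$;
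\item $\kappa/(2|\cU_c|)$ in the false experiment, if $u\in\cU_c$ and $Y_{j,\rho}(u)\ne y$;
\item zero in all other cases.
\end{itemize}
If $\kappa>0$, the answer of the test is determined by $(c,\hat q,y)$ and is the same in both experiments.
\end{lemma}
\begin{proof}
The stated conditions on $u$ are necessary for the event, so assume that they hold. If $\hat q$ disagrees with the values $\pi_{\ell-1}(q)$ or $(\rho_k)_{k<j}$ in $c$, take $\kappa=0$.

Otherwise $(c,\hat q,y)$ determines all the claims. Indeed, for $k<j$ the value $y_k$ is part of $c$. For $k>j$ we have $\pi_\ell(\hat q_k)\in W_k\cup\{\bot\}$, so $y_k$ is zero or can be read from $Y_k^*$. Finally, $y_j=y$.

Run the test with these arguments, using the random string and the cell contents given in $c$. Let $z$ be the set of cells listed in $c$. If the test probes a cell outside $z$, then $Z\ne z$, and we take $\kappa=0$. If it does not, then its answer and its set $S'$ of probed cells depend neither on $u$ nor on the experiment. Let $\hat F$ be the value of $F$ in $c$. By~\eqref{eq:plant}, the probability of the event in the true experiment is
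\[
\Pr[F=\hat F,\ q=\hat q]\cdot\Pr[U=u]\cdot\mu(z)\,r^{|S'|}.
\]
This does not depend on $u$, because $U$ is uniform. In the false experiment there is one more factor $1/2$, which is the probability that the added element equals $y-Y_{j,\rho}(u)$. \qed
\end{proof}

\begin{lemma}\label{lem:level}
For $1\le\ell<L$,
\[
H(\pi_\ell(q)\mid X,Z,\pi_{\ell-1}(q))\le M(0.69\log r+3)+\frac{2\Delta_\ell\log r}{\sqrt r}.
\]
\end{lemma}
\begin{proof}
For a value $c$ of $C_j$, let $\alpha_c(\rho,y)$ be the fraction of $u\in\cU_c$ with $Y_{j,\rho}(u)=y$. Call $\rho\in W_j$ {\em decided} if $\alpha_{C_j}(\rho,y)\ge0.9$ for some $y$. The set $D_j$ of decided columns is a function of $C_j$. Let $G_j$ be the event that $\alpha_{C_j}(\rho_j,y_j)\ge0.9$. When $G_j$ holds, $\rho_j\in D_j\cup\{\bot\}$.

\smallskip

\noindent{\em The event $G_j$ is likely.} Consider a triple $(c,\hat q,y)$ and put $\alpha=\alpha_c(\pi_\ell(\hat q_j),y)$. By Lemma~\ref{lem:product}, the triple has probability $\kappa\alpha$ in the true experiment and $\kappa(1-\alpha)/2$ in the false one. If $\alpha<0.9$, the first number is at most $18$ times the second. The test accepts in the false experiment with probability at most $0.01$. Summing over the accepting triples with $\alpha<0.9$, we see that in the true experiment the test accepts while $G_j$ fails with probability at most $0.18$. It rejects with probability at most $0.01$. Hence
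\begin{equation}\label{eq:good}
\Pr[G_j\text{ fails}]\le0.19 .
\end{equation}

\noindent{\em Few columns are decided.} By Lemma~\ref{lem:product}, given $(C_j,q,y_j)$ the variable $U$ is uniform on those $u\in\cU_{C_j}$ for which $Y_{j,\rho_j}(u)=y_j$. If $G_j$ holds, these form a fraction at least $0.9$ of $\cU_{C_j}$. In that case, for each decided $\rho$, the variable $Y_{j,\rho}$ takes one value with conditional probability at least $8/9$. Its conditional entropy is then at most that of the distribution $(\frac89,\frac1{18},\frac1{18})$, which is less than $0.62<\log3-0.9$. Therefore
\[
H(Y_j^*\mid C_j,q,y_j)\le\E|W_j|\cdot\log3-0.9\,\E\bigl[|D_j|\mathbf 1_{G_j}\bigr].
\]
The triple $(C_j,q,y_j)$ is a function of $(F,V,q,v,(Y_k^*)_{k>j})$. The chain rule, applied to the rows in decreasing order, gives
\[
\sum_jH(Y_j^*\mid C_j,q,y_j)\ge H(Y^*\mid F,V,q,v).
\]
Together with Lemma~\ref{lem:windows}, the last two inequalities yield
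\begin{equation}\label{eq:few}
\sum_j\E\bigl[|D_j|\mathbf 1_{G_j}\bigr]\le\Delta_\ell/0.9 .
\end{equation}

\noindent{\em The entropy of $\rho_j$.} Let $E_j$ be the event that $G_j$ holds and $|D_j|\le\sqrt r$. Given $C_j$, the variable $\rho_j$ has at most $\sqrt r+1$ possible values when $E_j$ holds, and at most $2r+1$ in any case. By~\eqref{eq:good} and Markov's inequality, $E_j$ fails with probability at most $0.19+\E[|D_j|\mathbf 1_{G_j}]/\sqrt r$. Allowing one bit for the indicator of $E_j$, we get
\begin{align*}
H(\rho_j\mid C_j)&\le1+\log(\sqrt r+1)+\Pr[E_j\text{ fails}]\cdot\log(2r+1)\\
&\le0.69\log r+3+\frac{\log(2r+1)}{\sqrt r}\,\E\bigl[|D_j|\mathbf 1_{G_j}\bigr].
\end{align*}
Finally, $C_j$ is a function of $(X,Z,\pi_{\ell-1}(q),\rho_1,\dots,\rho_{j-1})$. By the chain rule, the entropy in the statement is at most $\sum_jH(\rho_j\mid C_j)$. It remains to apply~\eqref{eq:few} and $\log(2r+1)\le1.8\log r$. \qed
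\end{proof}

Adding Lemma~\ref{lem:level} over the levels and comparing with Lemma~\ref{lem:hide}, we obtain the lower bound.

\begin{theorem}\label{thm:rows}
There is a constant $w_0$ with the following property. Let $w\ge w_0$, $M\ge1$, $2\le L\le w$ and $B=(4w^6)^L$. Every algorithm for row verification with $w$-bit cells, in which each test errs with probability at most $1/100$, makes at least $MBL/64$ probes in expectation on the hard sequence.
\end{theorem}
\begin{proof}
Write the expected total number of probes as $tMB/2$. We must show that $t\ge L/32$, so we may assume that $t\le w$.

For each $\tau$ with $B/4\le\tau<B/2$, Claim~\ref{cl:levels} and the chain rule give
\begin{equation}\label{eq:chain}
H(q\mid X,Z)\le M+\sum_{\ell=1}^{L-1}H(\pi_\ell(q)\mid X,Z,\pi_{\ell-1}(q))+M\log(2r).
\end{equation}
Here the first term bounds the entropy of $\pi_0(q)$, and the last term bounds the entropy of $q$ given $\pi_{L-1}(q)$.

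Now average over these $B/4$ values of $\tau$. The average of $p_\tau$ is at most $2tM$. So is the average of $N_\ell/r^\ell$, because each round contributes to $N_\ell$ for at most $r^\ell$ values of $\tau$. Thus the average of $\Delta_\ell$ is at most $6M+26wtM\le32w^2M$. Since $\sqrt r=2w^3$, Lemma~\ref{lem:level} bounds the average of each term of the sum in~\eqref{eq:chain} by
\[
M\log r\cdot\Bigl(0.69+\frac3{\log r}+\frac{32}w\Bigr)\le\frac34M\log r,
\]
provided that $w_0$ is large enough. By Lemma~\ref{lem:hide},
\[
L\log r-1-2t\log r\le1+\tfrac34(L-1)\log r+\log(2r).
\]
Hence $2t\ge(L-1)/4-3/\log r\ge(L-1)/8$, again for large $w_0$. As $L\ge2$, this gives $t\ge L/32$. \qed
\end{proof}

\section{Slot Construction}\label{sec:slots}

In this section we solve row verification by scheduling. All intervals have length~4 and integer starting times. Two of them are compatible exactly when their starting times differ by at least~5.

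\subsection{Definition of Slots}

We divide the starting times into consecutive {\em slots} of twelve integers, and we name an interval by the {\em offset} $0,\dots,11$ of its starting time within its slot. Every slot has a {\em type} $A\subseteq\Z_3$. A slot of type $A$ contains the six even offsets. In addition it contains offset $1$ if $1\in A$, offset $3$ if $2\in A$, and offset $5$ if $0\in A$.

We say that the greedy algorithm leaves a slot, and enters the next one, in {\em state} $x\in\{0,1,2\}$ if the last offset it chooses in the slot is $6+2x$. In the next slot it may then use the offsets that are at least $2x-1$. It enters the first slot in state $0$. We identify the states with the elements of $\Z_3$.

\begin{lemma}\label{lem:slot}
If the greedy algorithm enters a slot of type $A$ in state $x$, then it leaves in state $x-1$ when $x\in A$, and in state $x$ otherwise.
\end{lemma}
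\begin{proof}
The offsets chosen in the slot are as follows.
\[
\begin{array}{c|ccc}
 & x=0 & x=1 & x=2\\ \hline
x\notin A & 0,\,6 & 2,\,8 & 4,\,10\\
x\in A & 0,\,5,\,10 & 1,\,6 & 3,\,8
\end{array}
\]
The last offset in each entry gives the new state. \qed
\end{proof}

Starting times are distinct integers, so the overlap is always at most~5. To lower it, we define a {\em thin} slot of type $A$ by keeping only the offsets that are chosen for at least one entering state. Lemma~\ref{lem:slot} remains true for thin slots. We will use five types, whose thin slots are the following.
\[
\begin{array}{c|l}
\emptyset & 0,2,4,6,8,10\\
\{0\} & 0,2,4,5,8,10\\
\{1\} & 0,1,4,6,10\\
\{2\} & 0,2,3,6,8\\
\Z_3 & 0,1,3,5,6,8,10
\end{array}
\]

\begin{claim}\label{cl:thin}
Every sequence of thin slots of these types has overlap at most~$3$.
\end{claim}
\begin{proof}
Four pairwise overlapping intervals have starting times within distance~4 of each other. At least two of the three gaps between these times then equal~1. In the list above, gaps of length~1 occur only between offsets from $0$ to $6$, so two such gaps in different slots span a distance greater than~4. Only the type $\Z_3$ has two such gaps in one slot, and they span a distance of~6. \qed
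\end{proof}

A change of type takes $O(1)$ updates. We perform the removals before the insertions, so the claim also holds while a type is being changed.

A {\em group} consists of three consecutive slots. It acts on the state by the composition of their maps. A {\em fresh} group has types $(\emptyset,\emptyset,\emptyset)$, and a {\em retired} group has types $(\Z_3,\Z_3,\Z_3)$. Both act as the identity. A fresh group can be set to either of the following maps, and it can be retired afterwards.
\begin{itemize}
\item The {\em rotation} $x\mapsto x+a$. We give the type $\Z_3$ to $k\in\{0,1,2\}$ of its slots, where $k\equiv-a\pmod3$, and the type $\emptyset$ to the others.
\item The {\em fold} $\varphi_a$, which sends $a$ to $a-1$ and fixes the other two states. We use the types $(\{a\},\emptyset,\emptyset)$.
\end{itemize}

This gives three versions of the construction. With thin slots, the overlap is at most~3. With ordinary slots, all updates are insertions, because types only grow. With ordinary slots and the definitions of fresh and retired exchanged, types only shrink, and all updates are removals.

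\subsection{Maintaining the Table}

We lay out the following from left to right. Initially all groups are fresh.
\begin{enumerate}
\item {\em Input groups}: six for each of the $B$ possible values of $q_1$.
\item {\em Reference groups}: two for each possible value of $q_1$.
\item The rows $j=1,\dots,M$. Row $j$ has, for $x=0,\dots,B-1$ in this order, a {\em value group} $(j,x)$ followed by two {\em test groups} $(j,x,0)$ and $(j,x,1)$. The row ends with $B$ {\em balancing groups}, one for each column.
\item One {\em output slot} of type $\emptyset$.
\end{enumerate}
There are $8B+4MB\le12MB$ groups, so all endpoints lie in $\{0,\dots,500MB\}$. By the table in Lemma~\ref{lem:slot}, queries on offsets $0$ and $2$ of the output slot reveal the state in which that slot is entered. We call it the {\em final state}.

\smallskip

\noindent{\em The operation $\mathsf{write}(x,a)$:} For every row $j$, set the value group $(j,x)$ to the rotation by $a_j$, and set the balancing group of column $x$ in row $j$ to the rotation by $-a_j$.

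\smallskip

\noindent{\em The operation $\mathsf{test}(q,v)$:} Make the following pass for $b=0$ and then for $b=1$.
\begin{enumerate}
\item Set a fresh reference group of $q_1$ to $\varphi_0$. For every row $j$, set the test group $(j,q_j,b)$ to $\varphi_{v_j+bj}$.
\item For each $a\in\Z_3$, set a fresh input group of $q_1$ to the rotation by $a$, find the final state, and retire this input group.
\item Retire the groups set in step~1.
\end{enumerate}
The pass {\em succeeds} if the three final states are not all equal. The test accepts if both passes succeed.

\smallskip

Since no column is written twice and no position is tested twice, the required groups are always fresh. The updates and queries to be performed depend only on the arguments of the operation.

\medskip

\noindent{\em Correctness.}

\begin{lemma}\label{lem:correct}
If the queries are answered correctly, then $\mathsf{test}(q,v)$ accepts if and only if $v_j=\sigma_j(q_j)$ for every $j$.
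\end{lemma}
\begin{proof}
Put $\delta_j=v_j-\sigma_j(q_j)$ and $\delta_0=0$. At each point of the layout, subtract from the state the total rotation of the value and balancing groups to the left of that point. The rotations of a complete row add up to zero. So the amount subtracted is $\sigma_j(q_j)$ at the test group $(j,q_j,b)$, and it is zero at the output slot. In these coordinates the value and balancing groups act as the identity, and the fold in row $j$ acts as $\varphi_{e_j}$, where $e_j=\delta_j+bj$. Hence pass $b$ succeeds exactly when
\[
\varphi_{e_M}\circ\dots\circ\varphi_{e_1}\circ\varphi_{e_0}
\]
is not constant, where $e_0=0$.

The image of $\varphi_e$ is $\Z_3\setminus\{e\}$. The fold $\varphi_{e'}$ identifies only the states $e'$ and $e'-1$. If $e'-e\in\{0,1\}$, it therefore maps $\Z_3\setminus\{e\}$ onto $\Z_3\setminus\{e'\}$. If $e'-e=2$, it maps $\Z_3\setminus\{e\}$ to a single state. Thus pass $b$ succeeds if and only if $\delta_j-\delta_{j-1}+b\in\{0,1\}$ for all $j\ge1$.

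Both passes succeed if and only if every difference $\delta_j-\delta_{j-1}$ lies in $\{0,1\}\cap\{2,0\}=\{0\}$. Since $\delta_0=0$, this means that all $\delta_j$ are zero. \qed
\end{proof}

\noindent{\em Complexity.} A write takes $O(M)$ updates. A test takes $O(M)$ updates and only twelve queries. Combining this with Lemma~\ref{lem:correct} and Theorem~\ref{thm:rows}, we arrive at the main result.

\begin{theorem}\label{thm:main}
Consider dynamic interval scheduling for intervals of length~$4$ with endpoints in $\{0,\dots,n\}$, in any one of the following settings:
\begin{itemize}
\item[(i)] insertions and removals, with overlap at most $3$;
\item[(ii)] insertions only, with overlap at most $5$;
\item[(iii)] removals only, with overlap at most $5$.
\end{itemize}
Suppose that a cell-probe algorithm with cells of $w\ge\log n$ bits has expected amortised update time $t_u\ge1$ and query time $t_q\ge1$, and that each query errs with probability at most $1/3$. Then
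\[
t_u=\Omega\!\left(\frac{\log(n/t_q)}{\log w}\right).
\]
In particular, if $w=\Theta(\log n)$ and $t_u=o(\log n/\log\log n)$, then $t_q\ge n^{1-o(1)}$.
\end{theorem}
\begin{proof}
Run a constant number of independent copies of the algorithm and take majority answers, so that each query errs with probability at most $1/1200$. The copies fit into a memory with cell size $w'=w+O(1)$, and we may take $w'\ge w_0$. Put $r=4(w')^6$.

If $n<500\lceil t_q\rceil r^2$, then $\log(n/t_q)=O(\log w)$, and the bound follows from $t_u\ge1$. Otherwise let $L$ be the greatest integer with $500\lceil t_q\rceil r^L\le n$. Then $2\le L\le w'$ and $L=\Omega(\log(n/t_q)/\log w)$. Put $B=r^L$ and $M=\lfloor n/(500B)\rfloor$. We have $M\ge t_q$ and $n/1000\le MB\le n/500$.

Use the version of the slot construction that suits the setting. It solves row verification, and each test errs with probability at most $12/1200=1/100$. The hard sequence turns into $O(MB)$ updates and $O(B)$ queries. Its expected cost is
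\[
O\bigl((n+MB)\,t_u+B\,t_q\bigr)=O(MB\,t_u).
\]
By Theorem~\ref{thm:rows} this cost is at least $MBL/64$. Hence $t_u=\Omega(L)$. \qed
\end{proof}

\noindent{\bf Remark}. In setting~(i) the theorem also holds if a query returns the size of an optimal set, which is the quantity maintained in~\cite{gp}. Inserting an interval that starts $11$ units after the beginning of the output slot increases this size exactly when the final state is $0$. An interval that starts $13$ units after it does so exactly when the final state is $0$ or $1$. We try the two intervals one at a time. This finds the final state with $O(1)$ operations and keeps the overlap at most~3.

\section{Sharpness of the Bound}\label{sec:sharp}

Both algorithms in this section are deterministic and run on a word RAM with words of $\Theta(\log n)$ bits. Endpoints lie in $\{0,\dots,n\}$, preprocessing takes $O(n)$ time, and the time bounds hold in the worst case. The first algorithm applies a standard method for dynamic word problems, a tree whose nodes are packed into words~\cite{fms}.

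\begin{proposition}[Sharpness of the trade-off]\label{prop:upper}
Let $\log n\le t_q\le n$. Monotonic sets with overlap at most $d\le(\log n)^{1/4}$ can be maintained with query time $O(t_q)$ and update time $O(1+\log(n/t_q)/\log\log n)$.
\end{proposition}
\begin{proof}
In a monotonic set, at most one interval starts and at most one finishes at any given time, and intervals finish in the order in which they start. We simulate the greedy algorithm by an automaton that scans the times $0,\dots,n$. If a start and a finish coincide, it handles the start first.

The state is a pair $(a,b)$. Here $a$ is the number of open intervals, and $b$ is the number of those that overlap an interval already chosen. These are the $b$ oldest open intervals. A start leads to $(a+1,b)$. A finish with $b>0$ leads to $(a-1,b-1)$. At a finish with $b=0$ the finishing interval is chosen, and the new state is $(a-1,a-1)$. Transitions that violate $0\le b\le a\le d$ lead to a dead state.

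Each time thus defines a map on $O(d^2)$ states, which can be written in $O(d^2\log(d+1))$ bits. Put $\beta=\lceil(\log n)^{1/4}\rceil$. A list of $\beta$ maps takes $o(\log n)$ bits. So a table of size $n^{o(1)}$ gives the composition of any prefix of such a list in constant time.

Let $h=\max\{1,\lceil\log(n/t_q)/\log\beta\rceil\}$. Cut the times into $O(t_q)$ consecutive pieces of length at most $\beta^h$, and build a tree of degree at most $\beta$ and height $h$ on each piece. The map of an internal node is the composition of the maps of its children, and the node stores the list of these maps.

An update changes two leaves and their ancestors, which takes $O(h)$ time. To answer $\mathsf{query}(i)$, we compute the state just before time $f(i)$ from the roots of the earlier trees and $h$ prefixes of lists. We then check whether $b=0$. This takes $O(t_q+h)=O(t_q)$ time. \qed
\end{proof}

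\begin{proposition}[Sharpness of the overlap]\label{prop:two}
Fix $0<\varepsilon<1$. Sets of intervals of a given common length with overlap at most $2$ can be maintained with update time $O(1)$ and query time $O(n^\varepsilon)$.
\end{proposition}
\begin{proof}
Order the intervals by starting time. Two intervals that are not consecutive are compatible, since otherwise three intervals would overlap pairwise. Call an interval a {\em leader} if it overlaps no earlier interval. The greedy algorithm chooses every leader. It chooses any other interval exactly when it does not choose the previous one. So $i$ is chosen if and only if the number of intervals from the last leader at or before $i$ up to $i$, both included, is odd.

Let $\lambda$ be the common length, and store $i$ in the bucket $\lfloor s(i)/\lambda\rfloor$. A bucket holds at most two intervals, and overlapping intervals lie in equal or adjacent buckets. Hence an update changes the status of $O(1)$ intervals as leaders, and we find these changes in constant time.

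Keep a tree of degree $O(n^\varepsilon)$ and constant height over the starting times. Each node counts the intervals and the leaders below it. An update increments or decrements $O(1)$ counters. A query finds the last leader and counts the intervals up to $i$ by scanning the children of $O(1)$ nodes. \qed
\end{proof}

\smallskip

{\em Conclusion}. In each setting of Theorem~\ref{thm:main}, with $w=\Theta(\log n)$ and $\log n\le t_q\le n$, the best update time compatible with query time $O(t_q)$ is
\[
\Theta\!\left(1+\frac{\log(n/t_q)}{\log\log n}\right).
\]
The lower bound carries over to every larger class of interval sets, including the monotonic and the general sets of~\cite{gkkl}. The matching upper bound is proved here only for monotonic sets of small overlap with endpoints in $\{0,\dots,n\}$.

\end{document}
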